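# Efficient Differential Privacy from Average-Case Privacy, and a Square-Root Law for Private Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an efficient black-box transformation from algorithms that are private only on typical data to algorithms that are differentially private on all data. The input algorithm, on $n$ records, need only hide the replacement of one random record by a fresh one, except with probability slightly below $1/n$. We must be able to run it and to evaluate its output density up to normalization. The transformed algorithm is $(\varepsilon,\delta)$-differentially private and has nearly the same output distribution. At constant accuracy, it uses $O(n\log^2(1/\delta)/\varepsilon)$ records and $O(n\log^2(1/\delta))$ calls in expectation.

We use the transformation to show that private sampling is quadratically cheaper than learning well beyond product and Gaussian distributions. For *every* $D$-dimensional log-concave exponential family, privately generating one observation takes $\tilde\Theta(\sqrt D/\varepsilon)$ records at small constant error. The same holds for Ising models on bounded-degree graphs under Dobrushin's condition.

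## 1 Introduction

Many statistical procedures are stable on typical data: replacing one observation barely changes the result. Differential privacy asks for stability on every dataset. Closing this gap is often the hardest part of designing a private algorithm, and it is usually done one problem at a time, by clipping, preconditioning, or stable outlier removal.

The private sampling problem of Raskhodnikova, Sivakumar, Smith, and Swanberg [RSSS21] is a case in point. Write $Q_{\mathcal A,P}$ for the output distribution of an algorithm $\mathcal A$ whose records are drawn i.i.d. from $P$.

**Definition 1.1 (Accuracy of sampling [RSSS21]).** A sampler $\mathcal A$ is *$\alpha$-accurate* on a class $\mathcal C$ if $d_{TV}(Q_{\mathcal A,P},P)\le\alpha$ for all $P\in\mathcal C$.

Raskhodnikova et al. found that a product of $d$ coins with bounded biases can be sampled privately from about $\sqrt d$ records, although learning it takes about $d$. They asked what happens for other classes. Gaussians exhibit a similar saving [GHKM23, IKM25]. These results depend on independence or rotational symmetry, and each has its own way of handling atypical data. We give one efficient method for handling atypical data, and then derive the square-root saving from concentration of measure alone.

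**Differential privacy.** For distributions $Q,Q'$, let $d_\varepsilon(Q,Q')=\sup_S\,(Q(S)-e^\varepsilon Q'(S))$. We identify $\mathcal A(\mathbf x)$ with its distribution on the fixed dataset $\mathbf x$.

**Definition 1.2 (Differential privacy [DMNS06, DKMMN06]).** $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $d_\varepsilon(\mathcal A(\mathbf x),\mathcal A(\mathbf x'))\le\delta$ whenever $\mathbf x,\mathbf x'$ differ in one record.

The following relaxation is a variant of random differential privacy [HRW13].

**Definition 1.3 (Privacy on average).** Draw $\mathbf X\sim P^n$, and obtain $\mathbf X'$ by replacing a uniformly chosen record with a fresh draw from $P$. Then $\mathcal A$ is *$(\varepsilon_0,\delta_0)$-private on average for $P$* if $\mathbb E\,d_{\varepsilon_0}(\mathcal A(\mathbf X),\mathcal A(\mathbf X'))\le\delta_0$.

Such an algorithm may publish an atypical dataset in full.

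### 1.1 Our Results

Call $\mathcal A$ *explicit* if, given $\mathbf x$, we can sample from $\mathcal A(\mathbf x)$ and evaluate its density up to an unknown factor that depends only on $\mathbf x$. Each sample or evaluation counts as one *call*.

**Theorem 1.4.** Let $\mathcal A$ be an explicit algorithm on $n$ records. Fix $\varepsilon_0\ge0$, $\varepsilon\in(0,1]$, and $\alpha,\delta\in(0,1)$. Set $K=e^{2\varepsilon_0}$ and $t=\lceil\log_2\frac6{\alpha\delta}\rceil$. There is an algorithm $\mathcal B$ on $N=n+\lceil32Knt^2/\varepsilon\rceil$ records such that:

1. $\mathcal B$ is $(\varepsilon,\delta)$-DP.
2. For every $P$ for which $\mathcal A$ is $(\varepsilon_0,\delta_0)$-private on average,
$$d_{TV}(Q_{\mathcal B,P},Q_{\mathcal A,P})\le\alpha+8Knt^2\delta_0 .$$
3. On every input, $\mathcal B$ makes $O(Knt^2/\alpha)$ calls in expectation.

The algorithm $\mathcal B$ does not know $P$, and its privacy requires no stability assumption on $\mathcal A$.

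A *log-concave exponential family* consists of all probability densities proportional to $e^{\langle\theta,x\rangle}f(x)$, for a fixed log-concave function $f$ on $\mathbb R^D$. Examples include Gaussians of known covariance truncated to a known convex set, and exponential tilts of a convex body or cone. Throughout, $\tilde O$ hides logarithms of the dimension, $1/\alpha$, and $1/\delta$, and we assume $\varepsilon\le1$.

**Theorem 1.5.** Every log-concave exponential family on $\mathbb R^D$ has an $\alpha$-accurate $(\varepsilon,\delta)$-DP sampler that uses $\tilde O\big(\frac{\sqrt D}{\alpha\varepsilon}\big)$ records. The bound is uniform over families and needs no restriction on $\theta$.

**Theorem 1.6.** There is an absolute constant $c>0$ with the following property. For every log-concave exponential family on $\mathbb R^D$, every $c$-accurate $(\varepsilon,\delta)$-DP sampler on $n$ records with $\delta\le c/n^3$ has $n\ge c\sqrt D/\varepsilon$.

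Next, fix a graph on $d$ vertices with maximum degree at most $\Delta$, where $\Delta\ge1$, and fix $\eta\in(0,1)$. Consider the Ising models on $\{\pm1\}^d$ given by
$$P_\theta(x)\propto\exp\Big(\sum_v\theta_vx_v+\sum_{\text{edges }uv}\theta_{uv}x_ux_v\Big),\qquad|\theta_v|\le1,\quad\sum_{u\sim v}|\theta_{uv}|\le1-\eta\ \text{ for all }v.$$

**Theorem 1.7.** This class has an $\alpha$-accurate $(\varepsilon,\delta)$-DP sampler that uses $\tilde O_{\Delta,\eta}\big(\frac{\sqrt d}{\alpha\varepsilon}\big)$ records.

The class contains all product distributions with biases in $[\frac13,\frac23]$. These already require $\Omega(\sqrt d/\varepsilon)$ records when $\alpha$ is a small constant and $\delta\le\frac1{100n}$ [RSSS21, Theorem 1.9].

| | Any log-concave exponential family | Ising models as above |
|---|---|---|
| Nonprivate learning | $\Omega(D)$ | $\Omega(d)$ |
| Private sampling (this work) | $\tilde\Theta(\sqrt D/\varepsilon)$ | $\tilde\Theta(\sqrt d/\varepsilon)$ |

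*Table 1: Sample complexity for small constant $\alpha$ and $\delta=n^{-4}$.*

**Implications.** Theorem 1.4 preserves the whole output distribution, so it applies to estimation, testing, and learning as well as sampling. For example, suppose a black-box statistic $g$, with values in any Euclidean space, satisfies $\|g(\mathbf X)-g(\mathbf X')\|\le b$ except with probability $\gamma$. Adding Gaussian noise of scale $O(b\sqrt{\log(1/\gamma)})$ makes it $(1,2\gamma)$-private on average. Hence, if $\gamma\ll1/(nt^2)$, *noise can be calibrated to typical sensitivity with a nearly linear number of evaluations of $g$*.

The requirement on $\delta_0$ is optimal up to logarithms. Releasing a random record is $(0,1/n)$-DP, yet simulating it with negligible $\delta$ on a universe of size $k$ takes $\Omega(k)$ records [RSSS21, Theorem 1.5].

**Open questions.** We do not know whether the factor $t^2$ in Theorem 1.4 can be reduced to $t$ with polynomially many calls. Our sampling bounds are tight only for constant $\alpha$; for products with bounded biases, the dependence on $1/\alpha$ is logarithmic [RSSS21]. Finally, we measure efficiency in calls. For our samplers, a call consists of fitting the family to a given mean and then drawing from, or evaluating, the fitted member. We do not study the bit complexity of these operations.

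### 1.2 An Overview of Our Proofs and Techniques

**The transformation.** We run $\mathcal A$ on a random subsample of $n$ records to get a candidate output $y$. We then check that no record in the subsample is needed to explain $y$. Comparing with a fresh subsample would fail even on typical data, because $y$ can be exponentially less likely under it.

Instead, we run a reversible random walk on subsamples, swapping one record at a time. Its stationary distribution is the posterior over subsamples given $y$. The walk raises an alarm when a record is too hard to swap out. We release $y$ if $t$ independent walks of geometric length raise no alarm.

The geometric length ensures that one step of the walk barely lowers the expected acceptance probability. A given record leaves the subsample, or causes an alarm, at rate about $1/n$. It enters at rate only about $1/N$. Reversibility then implies that subsamples containing this record carry only about an $n/N$ fraction of the probability of releasing $y$. No bound on the mixing time is needed.

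**The square-root law.** Our sampler fits the family to the empirical mean $\hat m$ of the sufficient statistic and draws from the fitted member $P_{\hat m}$. When $n\approx\sqrt D$, this member is far from the truth. Accuracy, however, depends only on the bias of $P_{\hat m}(S)$ for events $S$.

A Poincaré inequality shows that $m\mapsto P_m(S)$ has a Hessian of bounded *Frobenius* norm. A second application bounds the bias by about $\sqrt D/n$. One record moves $\hat m$ by about $\sqrt D/n$, which gives privacy on average. Both arguments need the fitted covariance to stay close to the true one. We prove this by applying the same bias bound to a smooth cutoff function.

### 1.3 Related Work

Smooth sensitivity [NRS07] and propose-test-release [DL09] exploit typical stability, but require reasoning about all nearby datasets. Efficient substitutes exist for particular problems, such as [BHS23]. General methods that enumerate deletions use $n^{O(\log(1/\delta)/\varepsilon)}$ evaluations [KL23, GKK+23, LRSS25], though they can use fewer records than ours. See [AAS26] for vector-valued black-box evaluation and [BLMS26] for a polynomial-time method for monotone statistics.

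Estimating sensitivity by sampling [RA17] gives only random differential privacy. Bun et al. [BGH+23] reduce the parameter $\delta$ of an algorithm that is already DP, with a nearly quadratic increase in records and a step that is inefficient in general.

The closest idea to our test is the plausible deniability test of Bindschaedler, Shokri, and Gunter [BSG17]. It releases an output generated from a *single* record if many other records could have generated it. Our walk uses the exchange move of Murray, Ghahramani, and MacKay [MGM06], and our outer loop uses the random stopping of Liu and Talwar [LT19].

Private Gaussian sampling is studied in [GHKM23, IKM25, CN24, ZYE26]. Afzali et al. [AAB+26] give private samplers for all learnable classes, using at least as many records as learning. The observation that only the bias of the fitted distribution matters is from [RSSS21]. Our bias lemma is a form of the Stein kernel bound of [CFP19]. Controlling a covariance through third moments and a trace potential follows stochastic localization [Eld13]. Our lower bound adapts the score attack [CWZ23].

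## 2 Definitions

### 2.1 Differential Privacy

For an explicit algorithm, $a_{\mathbf x}(y)$ denotes the jointly measurable density of $\mathcal A(\mathbf x)$ with respect to a fixed $\sigma$-finite measure. For distributions with densities $q,q'$, we have $d_\varepsilon(Q,Q')=\int(q-e^\varepsilon q')_+$. In particular, $d_\varepsilon(Q,Q')\le Q(\ln(q/q')>\varepsilon)$.

### 2.2 Distributions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $C$ for absolute constants.

An *exponential family* has densities $p_\theta(x)=e^{\langle\theta,T(x)\rangle-\psi(\theta)}$ with respect to a base measure, where $T$ takes values in $\mathbb R^D$. We assume that $\Theta=\{\theta:\psi(\theta)<\infty\}$ is open and nonempty, and that $T$ is not supported on a hyperplane. Let $m_\theta$ and $\Sigma_\theta$ be the mean and covariance of $T$ under $P_\theta$.

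**Fact 2.1 ([Bro86]).** The map $\theta\mapsto m_\theta$ has derivative $\Sigma_\theta$. It is a smooth bijection, with smooth inverse $\theta(m)$, onto the interior $\mathcal M$ of the convex hull of the support of $T$. Expectations of functions bounded by a polynomial in $\|T\|$ may be differentiated under the integral.

We also index members by their means, writing $P_m$, $p_m$, and $\Sigma(m)$.

A random vector $V$ *has Poincaré constant $\tau$* if $\operatorname{Var}f(V)\le\tau\,\mathbb E\|\nabla f(V)\|^2$ for all smooth $f$. A standard Gaussian has Poincaré constant 1.

**Fact 2.2 ([BGL14, Chapter 4]).** Suppose $V$ has Poincaré constant $\tau$. Then $\operatorname{Cov}V\preceq\tau I$, and the average of $n$ independent copies of $V$ has Poincaré constant $\tau/n$. Every 1-Lipschitz $f$ satisfies $\mathbb E\exp\big(|f(V)-\mathbb Ef(V)|/(C\sqrt\tau)\big)\le2$.

**Fact 2.3.** Let $Z\in\mathbb R^D$ be centered and log-concave with covariance $I$.

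1. $Z$ has Poincaré constant $C\log(2D)$ [Kla23].
2. $\mathbb Ee^{|\langle u,Z\rangle|/C}\le2$ for all unit vectors $u$ [Bor74].

Also, the uniform distribution on a ball of radius $\rho$ in $\mathbb R^D$ has Poincaré constant $C\rho^2/D$ [Bob03].

## 3 From Privacy on Average to Differential Privacy

In this section, we prove Theorem 1.4. Let $\Omega$ be the set of $n$-tuples of distinct indices from $[N]$. For a dataset $\mathbf z$ of size $N$ and $I\in\Omega$, abbreviate $a_{\mathbf z_I}$ to $a_I$. Set
$$\lambda=\frac1{4Knt},\qquad\beta=2^{-t},\qquad\gamma=\frac{8Knt^2}{N-n}\le\frac\varepsilon4 .$$

> **Algorithm 1: $\mathcal B(\mathbf z)$.** Repeat:
> 1. With probability $\alpha$, output $\bot$ and halt.
> 2. *(Trial.)* Draw $I\in\Omega$ uniformly and $y\sim\mathcal A(\mathbf z_I)$. Run $t$ independent copies of Walk$(I,y)$. If all pass, output $y$ and halt.
>
> **Walk$(I,y)$.** Repeat:
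> 1. With probability $\lambda$, return *pass*.
> 2. *(Step.)* Form $J$ from $I$ by replacing the entry in a uniform position with a uniform index from $[N]\setminus I$. Draw $w\sim\mathcal A(\mathbf z_J)$ and set
> $$R=\frac{a_J(y)\,a_I(w)}{a_I(y)\,a_J(w)}.$$
> Take one of three actions: *move* to $J$ with probability $\min(1,R)$; return *alarm* with probability $(1-KR)_+$; otherwise stay at $I$.

Unknown normalizing factors cancel in $R$, and its denominator is almost surely positive. Considering the cases $R\ge1/K$ and $R<1/K$ shows that
$$\frac1K\le\min(1,R)+(1-KR)_+\le1.\tag{1}$$
In particular, the step is well defined. In expectation, a walk takes at most $1/\lambda$ steps and there are at most $1/\alpha$ trials. This proves Item 3.

Fix $\mathbf z$ and $y$, and consider the states $I$ with $a_I(y)>0$. Let $M(I,J)$ be the probability that a step from $I$ ends at $J$ without an alarm. For functions on these states, define
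$$\langle f,g\rangle_y=\frac1{|\Omega|}\sum_Ia_I(y)f(I)g(I).$$

**Claim 3.1.** The matrix $M$ is self-adjoint for this inner product.

*Proof.* If $I$ and $J$ differ in exactly one position, then
$$a_I(y)M(I,J)=\frac1{n(N-n)}\int\min\{a_I(y)a_J(w),\,a_J(y)a_I(w)\}\,dw,$$
which is symmetric in $I$ and $J$. All other off-diagonal entries vanish. ∎

### 3.1 Privacy Analysis

Let $s(I)$ be the probability that Walk$(I,y)$ passes, and let $u=s^t$. The output of one trial has subprobability density $\nu_{\mathbf z}(y)=\langle1,u\rangle_y$. The candidate has density $F(y)=\langle1,1\rangle_y$.

We use the following inequality twice. For $r,r'\in[0,1]$ and $x\ge0$,
$$r'\ge r-x\quad\Longrightarrow\quad(r')^t\ge r^t-2tx\,(r^t+\beta).\tag{2}$$
Indeed, convexity gives $(r')^t\ge r^t-txr^{t-1}$. Moreover, $r^{t-1}$ is at most $2r^t$ if $r\ge1/2$, and at most $2\beta$ otherwise.

Fix $i\in[N]$, and let $h(I)$ indicate that $i\in I$. Split $\nu_{\mathbf z}(y)$ into
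$$v_1=\langle h,u\rangle_y\qquad\text{and}\qquad v_0=\langle1-h,u\rangle_y.$$

**Lemma 3.2 (No record is essential).** For all $\mathbf z$, $y$, and $i$,
$$v_1\le\frac{2Kn}{N-n}\,v_0+\beta F(y).$$

*Proof.* Conditioning on the first iteration of the walk gives $s=\lambda+(1-\lambda)Ms$, so $Ms\ge s-\lambda$. Apply Jensen's inequality, giving an alarm the value 0, and then (2):
$$Mu\ge(Ms)^t\ge u-2t\lambda(u+\beta)=u-\frac{u+\beta}{2Kn}.$$
Consequently,
$$\langle h,Mu\rangle_y\ge\Big(1-\frac1{2Kn}\Big)v_1-\frac{\beta F(y)}{2Kn}.\tag{3}$$

If $i\in I$, a step selects the position of $i$ with probability $1/n$. By (1), it then removes $i$ or raises an alarm with probability at least $1/K$. Thus $(Mh)(I)\le1-\frac1{Kn}$. If $i\notin I$, a step proposes $i$ with probability $\frac1{N-n}$, so $(Mh)(I)\le\frac1{N-n}$. Therefore,
$$\langle Mh,u\rangle_y\le\Big(1-\frac1{Kn}\Big)v_1+\frac{v_0}{N-n}.\tag{4}$$
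The left sides of (3) and (4) are equal by Claim 3.1. Rearranging proves the lemma. ∎

**Lemma 3.3 (One trial).** If $\mathbf z,\mathbf z'$ differ in one record, then $\nu_{\mathbf z}(S)\le e^{\varepsilon/2}\nu_{\mathbf z'}(S)+2\beta$ for every set $S$ of outputs.

*Proof.* Suppose the datasets differ at index $i$. Fix $y$, and use primes for quantities defined from $\mathbf z'$.

If $i\notin I$, then $a_I=a'_I$. The two walks from $I$ can be coupled to agree until index $i$ is proposed, which happens with probability at most $\frac1{\lambda(N-n)}$. By (2), $u'(I)\ge u(I)-\gamma(u(I)+\beta)$. Summing over these $I$ gives
$$\nu_{\mathbf z'}(y)\ge(1-\gamma)v_0-\gamma\beta F(y).$$

Lemma 3.2 gives $\nu_{\mathbf z}(y)\le(1+\gamma/4)v_0+\beta F(y)$. Since $\gamma\le\varepsilon/4\le1/4$, we have $\frac{1+\gamma/4}{1-\gamma}\le e^{2\gamma}\le e^{\varepsilon/2}$ and $\gamma e^{\varepsilon/2}\le1$. Hence
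$$\nu_{\mathbf z}(y)\le e^{\varepsilon/2}\nu_{\mathbf z'}(y)+2\beta F(y).$$
Integrate over $S$, using $\int F=1$. ∎

*Proof of Theorem 1.4, Item 1.* Let $\mu_{\mathbf z}$ be the measure $(1-\alpha)\nu_{\mathbf z}$ together with mass $\alpha$ on $\bot$. Its total mass $b_{\mathbf z}$ lies in $[\alpha,1]$, and $\mathcal B(\mathbf z)=\mu_{\mathbf z}/b_{\mathbf z}$.

The inequality of Lemma 3.3 also holds for $\mu$, in both directions. In particular, $b_{\mathbf z'}\le(e^{\varepsilon/2}+2\beta/\alpha)\,b_{\mathbf z}$. Thus
$$\frac{\mu_{\mathbf z}(S)}{b_{\mathbf z}}\le e^{\varepsilon/2}\Big(e^{\varepsilon/2}+\frac{2\beta}\alpha\Big)\frac{\mu_{\mathbf z'}(S)}{b_{\mathbf z'}}+\frac{2\beta}\alpha\le e^\varepsilon\,\frac{\mu_{\mathbf z'}(S)}{b_{\mathbf z'}}+\frac{6\beta}\alpha.$$
The choice of $t$ ensures $6\beta/\alpha\le\delta$. ∎

### 3.2 Accuracy Analysis

*Proof of Theorem 1.4, Item 2.* Consider one trial on $\mathbf Z\sim P^N$, with initial tuple $I_0$ and candidate $Y$. The candidate has distribution $Q_{\mathcal A,P}$.

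Let $I_0,I_1,\dots$ be a walk that never stops, and that records alarms but treats them as staying in place. Given $(\mathbf Z,Y)$, the distribution of $I_0$ is proportional to $a_I(Y)$. By Claim 3.1, this distribution is stationary. So $(\mathbf Z,Y,I_k)$ has the same distribution as $(\mathbf Z,Y,I_0)$ for every $k$.

Consequently, at each step the current and proposed subsamples are distributed as the pair $(\mathbf X,\mathbf X')$ of Definition 1.3. Given this pair, $Y\sim\mathcal A(\mathbf X)$ and $w\sim\mathcal A(\mathbf X')$. Since $(1-bb')_+\le(1-b)_++(1-b')_+$ for $b,b'\ge0$, the probability of an alarm at this step is at most
$$\mathbb E\Big(1-e^{\varepsilon_0}\frac{a_{\mathbf X'}(Y)}{a_{\mathbf X}(Y)}\Big)_++\mathbb E\Big(1-e^{\varepsilon_0}\frac{a_{\mathbf X}(w)}{a_{\mathbf X'}(w)}\Big)_+.$$
The pair $(\mathbf X,\mathbf X')$ is exchangeable, so each term equals $\mathbb E\,d_{\varepsilon_0}(\mathcal A(\mathbf X),\mathcal A(\mathbf X'))\le\delta_0$.

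The stopping coins are independent of the steps. A union bound over steps and walks shows that the trial rejects with probability at most $2t\delta_0/\lambda=8Knt^2\delta_0$. Except with this probability plus $\alpha$, the algorithm outputs its first candidate. ∎

## 4 Concentrated Exponential Families

We now prove a general upper bound that implies Theorems 1.5 and 1.7. Fix an exponential family and a centered random vector $W\in\mathbb R^D$ of known distribution, independent of the data. The noise $W$ serves to smooth discrete statistics, and $W=0$ is allowed.

**Definition 4.1.** For $\kappa\ge2$, a member $P_{\theta^*}$ is *$\kappa$-concentrated* if there is a matrix $B$ with $\|B\Sigma_{\theta^*}^{-1/2}\|\le\kappa$ such that the following holds. For all $\theta\in\Theta$ with $\|B(\theta-\theta^*)\|_\infty\le1$, the vector $\Sigma_\theta^{-1/2}(T+W)$ has Poincaré constant $\kappa$ under $P_\theta$.

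**Theorem 4.2.** There is an $(\varepsilon,\delta)$-DP sampler that is $\alpha$-accurate on all $\kappa$-concentrated members and uses $\kappa^{O(1)}\frac{\sqrt D}{\alpha\varepsilon}\log^4\frac{2D}{\alpha\delta}$ records.

We attach an independent copy $w_i$ of $W$ to each record $x_i$, and apply Theorem 1.4 to the following algorithm.

> **Algorithm 2: $\mathcal A_{\rm fit}((x_1,w_1),\dots,(x_n,w_n))$.**
> 1. Compute $\hat m=\frac1n\sum_i(T(x_i)+w_i)$.
> 2. If $\hat m\in\mathcal M$, set $\hat\theta=\theta(\hat m)$. Otherwise, let $\hat\theta$ be a fixed element of $\Theta$.
> 3. Output $y\sim P_{\hat\theta}$.

This algorithm is explicit, with unnormalized density $e^{\langle\hat\theta,T(y)\rangle}$.

Fix a $\kappa$-concentrated member $P=P_{\theta^*}$. For the analysis, replace $T$, $W$, $\theta$, and $B$ by
$$\Sigma_{\theta^*}^{-1/2}(T-m_{\theta^*}),\qquad\Sigma_{\theta^*}^{-1/2}W,\qquad\Sigma_{\theta^*}^{1/2}\theta,\qquad B\Sigma_{\theta^*}^{-1/2}.$$
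This changes neither the output distribution nor Definition 4.1. Now $m_{\theta^*}=0$, $\Sigma_{\theta^*}=I$, and $\|B\|\le\kappa$. By Fact 2.2, $\hat m$ is centered and has Poincaré constant $\kappa/n$. In this section, $a\lesssim b$ means $a\le\kappa^{O(1)}b$.

### 4.1 The Good Set

Define
$$G(m)=\operatorname{tr}\big[(\Sigma(m)-I)^4\big]+\|B(\theta(m)-\theta^*)\|_4^4,\qquad\mathcal G=\{m\in\mathcal M:G(m)\le\tfrac1{16}\}.$$
When working under $P_m$, write $Z=T-m$ and $\Sigma=\Sigma(m)$.

**Claim 4.3.** The set $\mathcal G$ is closed in $\mathbb R^D$. For $m\in\mathcal G$, we have $\frac12I\preceq\Sigma\preceq2I$. Moreover, for symmetric $A$ and unit $u$,
$$\operatorname{Var}_m(Z^\top AZ)\lesssim\|A\|_F^2,\qquad\mathbb E_m\,e^{|\langle u,Z\rangle|/(C\sqrt\kappa)}\le2.\tag{5}$$

*Proof.* On $\mathcal G$, both $\|\Sigma-I\|$ and $\|B(\theta-\theta^*)\|_\infty$ are at most $1/2$. So $V=Z+W$ has Poincaré constant $2\kappa$. Since $\mathbb E[V^\top AV\mid Z]$ equals $Z^\top AZ$ plus a constant,
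$$\operatorname{Var}(Z^\top AZ)\le\operatorname{Var}(V^\top AV)\le8\kappa\,\mathbb E\|AV\|^2\le16\kappa^2\|A\|_F^2.$$
The exponential bound follows from Fact 2.2 for $V$ and Jensen's inequality.

Suppose $m_k\in\mathcal G$ converge to $m$. If $m\in\mathcal M$, then $m\in\mathcal G$ by continuity. Otherwise, a supporting hyperplane gives a unit $u$ such that $U=\langle u,T-m\rangle\ge0$ almost everywhere. Under $P_{m_k}$, we have $\mathbb EU\to0$ and $\mathbb EU^2\ge1/2$, while $\mathbb EU^3$ is bounded by (5). This contradicts $(\mathbb EU^2)^2\le\mathbb EU\cdot\mathbb EU^3$. ∎

**Lemma 4.4.** Let $|g|$ be bounded by a polynomial in $\|T\|$, and let $F_g(m)=\mathbb E_mg$. For $m\in\mathcal G$,
$$\|\nabla F_g(m)\|+\|\nabla^2F_g(m)\|_F\lesssim\sqrt{\operatorname{Var}_mg}.$$

*Proof.* The derivative of $p_m$ in direction $u$ is $p_m\langle\Sigma^{-1}u,Z\rangle$. The gradient bound follows by Cauchy–Schwarz.

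Differentiating again, for symmetric $A$ we get $\langle A,\nabla^2p_m\rangle=p_mh_A$, where
$$h_A=Z^\top\Sigma^{-1}A\Sigma^{-1}Z+(\text{an affine function of }Z).$$
Both $\int p_m=1$ and $\int Tp_m=m$ have zero second derivative in $m$. So $h_A$ is orthogonal in $L^2(P_m)$ to all affine functions of $Z$. It is therefore the residual of the quadratic form after projection onto these functions. By (5),
$$\mathbb E_mh_A^2\le\operatorname{Var}_m(Z^\top\Sigma^{-1}A\Sigma^{-1}Z)\lesssim\|A\|_F^2.$$
Thus $\langle A,\nabla^2F_g\rangle=\operatorname{Cov}_m(g,h_A)\lesssim\|A\|_F\sqrt{\operatorname{Var}_mg}$. Take the supremum over $\|A\|_F=1$. ∎

**Lemma 4.5.** On $\mathcal G$, we have $\|\nabla G\|+\|\nabla^2G\|_F\lesssim1$.

*Proof.* Fix $m_0\in\mathcal G$. All derivatives are evaluated at $m_0$.

*Derivatives of the covariance.* For a fixed symmetric $S$, let $g=(T-m_0)^\top S(T-m_0)$. Then $\langle S,\Sigma(m)\rangle=F_g(m)-(m-m_0)^\top S(m-m_0)$. By Lemma 4.4 and (5),
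$$\|\nabla\langle S,\Sigma\rangle\|+\|\nabla^2\langle S,\Sigma\rangle\|_F\lesssim\|S\|_F.\tag{6}$$

Let $U_u=\mathbb E[ZZ^\top\langle\Sigma^{-1}u,Z\rangle]$ be the derivative of $\Sigma$ in direction $u$. This formula gives $U_uw=U_{\Sigma w}\Sigma^{-1}u$. Together with (6), it shows that for every orthonormal basis $(e_a)$,
$$\|U_u\|_F\lesssim\|u\|,\qquad\sum_a\|U_{e_a}w\|^2=\|U_{\Sigma w}\Sigma^{-1}\|_F^2\lesssim\|w\|^2.\tag{7}$$

*The first term of $G$.* Put $\Gamma=\Sigma(m_0)-I$ and $S=4\Gamma^3$, so $\|S\|_F\le1$. The gradient of the first term is $\nabla\langle S,\Sigma\rangle$. Its Hessian is $\nabla^2\langle S,\Sigma\rangle+H$, where $H$ is symmetric and
$$u^\top Hu=8\operatorname{tr}(\Gamma^2U_u^2)+4\operatorname{tr}(\Gamma U_u\Gamma U_u).$$
In particular, $|u^\top Hu|\le12\|U_u\Gamma\|_F^2$. By (6), it remains to bound $\|H\|_F$.

Let $(e_a)$ be an orthonormal eigenbasis of $H$. Let $(w_j)$ be one of $\Gamma$, with eigenvalues $\sigma_j$. By (7), the nonnegative matrix $c_{aj}=\|U_{e_a}w_j\|^2$ has all row and column sums $\lesssim1$. Cauchy–Schwarz now gives
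$$\|H\|_F^2\le144\sum_a\Big(\sum_jc_{aj}\sigma_j^2\Big)^2\lesssim\sum_{a,j}c_{aj}\sigma_j^4\lesssim\operatorname{tr}\Gamma^4\le1.$$

*The second term of $G$.* Put $\xi=B(\theta(m_0)-\theta^*)$ and $w=4B^\top\xi^3$, with powers taken entrywise. Since $\|\xi\|_4\le1/2$, we have $\|w\|\lesssim1$. The gradient of the second term is $\Sigma^{-1}w$. Its Hessian is
$$\nabla^2\langle w,\theta(m)\rangle+12\,\Sigma^{-1}B^\top\operatorname{diag}(\xi^2)B\Sigma^{-1}.$$
The first matrix maps $u$ to $-\Sigma^{-1}U_u\Sigma^{-1}w$, so its Frobenius norm is $\lesssim\|w\|$ by (7). The second has Frobenius norm $\lesssim\|\xi\|_4^2\le1$. ∎

Fix a smooth $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=1$ that vanishes on $[\frac1{16},\infty)$. Set $\chi=\varphi\circ G$ on $\mathcal M$, and $\chi=0$ elsewhere. This function vanishes outside the closed set $\mathcal G\subset\mathcal M$, so it is smooth on $\mathbb R^D$. By Lemma 4.5,
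$$\chi(0)=1,\qquad\|\nabla\chi\|+\|\nabla^2\chi\|_F\lesssim1\ \text{ everywhere}.\tag{8}$$

### 4.2 Accuracy and Privacy on Average

**Lemma 4.6 (Bias).** Let $V\in\mathbb R^D$ be centered with Poincaré constant $\tau$. If $f$ is smooth and $\|\nabla^2f\|_F\le\Lambda$ everywhere, then $|\mathbb Ef(V)-f(0)|\le\Lambda\tau\sqrt D$.

*Proof.* Since $V$ is centered,
$$\mathbb Ef(V)-f(0)=\int_0^1\mathbb E\big\langle V,\ \nabla f(sV)-\mathbb E\nabla f(sV)\big\rangle\,ds.$$
We have $\mathbb E\|V\|^2\le\tau D$. The Poincaré inequality, applied to each coordinate, gives $\mathbb E\|\nabla f(sV)-\mathbb E\nabla f(sV)\|^2\le\tau\Lambda^2$. Apply Cauchy–Schwarz. ∎

**Lemma 4.7.** $d_{TV}(Q_{\mathcal A_{\rm fit},P},P)\lesssim\sqrt D/n$.

*Proof.* Fix an event $S$. Let $f(m)=\chi(m)P_m(S)$, extended by zero outside $\mathcal M$. By (8), Lemma 4.4, and the product rule, $\|\nabla^2f\|_F\lesssim1$. We have $Q_{\mathcal A_{\rm fit},P}(S)\ge\mathbb Ef(\hat m)$ and $f(0)=P(S)$. Lemma 4.6 with $\tau=\kappa/n$ gives $P(S)-Q_{\mathcal A_{\rm fit},P}(S)\lesssim\sqrt D/n$. ∎

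**Lemma 4.8.** There is an absolute constant $C_0$ such that, for all $L\ge1$ and $n\ge\kappa^{C_0}L(\sqrt D+L)$, the algorithm $\mathcal A_{\rm fit}$ is $(1,Ce^{-L})$-private on average for the joint distribution of a draw from $P$ and $W$.

*Proof.* Let $\hat m,\hat m'$ be the means computed on the two datasets of Definition 1.3. By (8) and Lemma 4.6, $\mathbb E\chi(\hat m)\ge3/4$ when $C_0$ is large. Apply Fact 2.2 to $\chi(\hat m)$, and to the norm of $T+W$ for each of the two exchanged records. Except with probability $Ce^{-L}$,
$$\chi(\hat m)\ge\tfrac12\qquad\text{and}\qquad\|\hat m-\hat m'\|\le r:=\frac{C\sqrt\kappa(\sqrt D+L)}n\le\frac{C\kappa^{1/2-C_0}}L.$$

Suppose both hold. By (8), for large $C_0$ the function $\chi$ is positive on the segment from $\hat m$ to $\hat m'$. The segment thus lies in $\mathcal G$, and $\|\hat\theta-\hat\theta'\|\le2r$. The privacy loss is
$$\ln\frac{p_{\hat m}(y)}{p_{\hat m'}(y)}=\langle\hat\theta-\hat\theta',\,T(y)-\hat m\rangle+\mathrm{KL}(P_{\hat m}\|P_{\hat m'}).$$
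The KL divergences in the two directions sum to $\langle\hat\theta-\hat\theta',\hat m-\hat m'\rangle\le2r^2\le1/2$. By (5), the first term exceeds $1/2$ with $P_{\hat m}$-probability at most $2\exp(-1/(4Cr\sqrt\kappa))\le2e^{-L}$. Hence $d_1(P_{\hat m},P_{\hat m'})\le2e^{-L}$. ∎

### 4.3 Proof of Theorem 4.2

Set $L=C_1\ln\frac{\kappa D}{\alpha\delta}$ and $n=\lceil\kappa^{C_0}(\sqrt D/\alpha+L\sqrt D+L^2)\rceil$. Increase $C_0$ if necessary, so that the error in Lemma 4.7 is at most $\alpha/3$.

Apply Theorem 1.4 with $\varepsilon_0=1$ and accuracy parameter $\alpha/3$, and replace the output $\bot$ by a fixed point. By Lemma 4.8, the remaining error term is $O(nt^2e^{-L})$. This is at most $\alpha/3$ when $C_1$ is large enough in terms of $C_0$.

Privacy holds for every fixed choice of the attached vectors $w_i$, and hence also when they are random. The number of records is $O(nt^2/\varepsilon)$, as claimed. ∎

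## 5 Log-Concave Exponential Families

### 5.1 The Upper Bound

*Proof of Theorem 1.5.* Here $T(x)=x$, and every member is log-concave. By Fact 2.3, every member has exponential tails, so $\Theta$ is open. The same fact shows that every member is $O(\log2D)$-concentrated, with $W=0$ and $B=0$. Apply Theorem 4.2. ∎

### 5.2 The Lower Bound

*Proof of Theorem 1.6.* Change coordinates so that $0\in\Theta$ and $P_0$ has mean $0$ and covariance $I$. We show that accuracy forces the output to carry much Fisher information about $\theta$, and then that privacy limits this information.

*A ball of separated members.* By Fact 2.3, $\Theta$ contains a ball of absolute radius around $0$. Along the ray $s\mapsto s\theta$, the same fact gives
$$\Big|\frac d{ds}\,u^\top\Sigma u\Big|=\big|\mathbb E\langle u,Z\rangle^2\langle\theta,Z\rangle\big|\le C\,(u^\top\Sigma u)\,(\theta^\top\Sigma\theta)^{1/2}.$$
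So, for a small absolute $\rho\le1/4$, we have $\frac12I\preceq\Sigma_\theta\preceq2I$ whenever $\|\theta\|\le\rho$.

For $\theta,\theta'$ in this ball, $\frac12\|\theta-\theta'\|\le\|m_\theta-m_{\theta'}\|\le1$. With $u$ the unit vector along $m_{\theta'}-m_\theta$, Cauchy–Schwarz gives
$$\|m_\theta-m_{\theta'}\|^2\le\int|p_\theta-p_{\theta'}|\cdot\int\langle u,x-m_\theta\rangle^2(p_\theta+p_{\theta'})\le10\,d_{TV}(P_\theta,P_{\theta'}).$$
Thus $d_{TV}(P_\theta,P_{\theta'})\ge\|\theta-\theta'\|^2/40$. KL divergences in the ball are $O(1)$, so Fano's inequality also yields the learning bound in Table 1.

*Accuracy forces large Fisher information.* Let $Q_\theta$ be the output distribution of the sampler on $P_\theta$, and let $q_\theta$ be its density with respect to $Q_0$. Draw $\theta,\theta'$ independently and uniformly from the ball. Then $\mathbb E\|\theta-\theta'\|^2\ge2\rho^2/3$. If $c\le\rho^2/240$, it follows that $\mathbb E\,d_{TV}(Q_\theta,Q_{\theta'})\ge\rho^2/120$.

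Total variation distance is at most $\|\sqrt{q_\theta}-\sqrt{q_{\theta'}}\|_{L^2(Q_0)}$. Apply the Poincaré inequality of the ball to $\theta\mapsto\sqrt{q_\theta(y)}$, and integrate over $y$:
$$\Big(\frac{\rho^2}{120}\Big)^2\le\frac{C\rho^2}D\,\mathbb E_\theta J(\theta),\qquad\text{where }J(\theta)=\mathbb E_{Y\sim Q_\theta}\|\nabla_\theta\ln q_\theta(Y)\|^2.$$
Fix a point $\theta$ of the ball with $J=J(\theta)\ge c_1D$, where $c_1>0$ is absolute.

*Privacy limits Fisher information.* Let $Z_i=X_i-m_\theta$. The score of the output is $v(Y)=\nabla_\theta\ln q_\theta(Y)=\mathbb E[\sum_iZ_i\mid Y]$. Hence $J=\sum_i\mathbb EU_i$, where $U_i=\langle v(Y),Z_i\rangle$.

Let $Y_i$ be the output when record $i$ is resampled, and let $U_i'=\langle v(Y_i),Z_i\rangle$. By independence, $\mathbb EU'_i=0$ and $\mathbb E|U'_i|\le\sqrt{2J}$. The densities $f,f'$ of $U_i,U_i'$, with respect to a common measure, satisfy
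$$|f-f'|\le2\varepsilon f'+(f-e^\varepsilon f')_++(f'-e^\varepsilon f)_+.$$
By privacy, each of the last two terms has integral at most $\delta$. Cauchy–Schwarz gives
$$\mathbb EU_i\le2\varepsilon\sqrt{2J}+\sqrt\delta\,\big(\|U_i\|_{L^2}+\|U'_i\|_{L^2}\big).$$

Both $Z_i$ and $\sum_iZ_i$ are log-concave. Fact 2.3 and Jensen's inequality give $\mathbb E\|Z_i\|^4\le CD^2$ and $\mathbb E\|v(Y)\|^4\le C(nD)^2$. So both $L^2$ norms are at most $C\sqrt n\,D$. Summing over $i$,
$$J\le2n\varepsilon\sqrt{2J}+Cn^{3/2}\sqrt\delta\,D.$$
For $\delta\le c/n^3$ and small $c$, the last term is at most $J/2$. Therefore $n\ge\sqrt J/(4\sqrt2\,\varepsilon)\ge c\sqrt D/\varepsilon$. ∎

## 6 Ising Models

*Proof of Theorem 1.7.* Let $T(x)$ list the spins $x_v$ and the edge products $x_ux_v$, so $D\le(\Delta+1)d$. Take $W\sim\mathcal N(0,I)$ and $B=(2\Delta/\eta)I$. If $\theta^*$ is in the class and $\|B(\theta-\theta^*)\|_\infty\le1$, then
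$$|\theta_v|\le2\qquad\text{and}\qquad\sum_{u\sim v}|\theta_{uv}|\le1-\eta/2\qquad\text{for all }v.$$
We show that, for such $\theta$, we have $\Sigma_\theta\succeq\Omega_\Delta(1)I$ and $T+W$ has Poincaré constant $O_{\Delta,\eta}(1)$. Then every member of the class is $O_{\Delta,\eta}(1)$-concentrated, and Theorem 4.2 applies.

*The covariance.* Fix $a\in\mathbb R^D$. Color the vertices with at most $4\Delta^3$ colors so that vertices of the same color are at distance at least 4. Some color class $V_0$ satisfies
$$\sum_{v\in V_0}\Big(a_v^2+\sum_{u\sim v}a_{uv}^2\Big)\ge\frac{\|a\|^2}{4\Delta^3}.$$

The closed neighborhoods of the vertices in $V_0$ are disjoint and have no edges between them. Condition on all other spins. The neighborhoods become independent, and $\langle a,T\rangle$ becomes a sum of functions of single neighborhoods.

The function on the neighborhood of $v$ has $a_v$ and all $a_{uv}$ among its Fourier coefficients. Its variance under the uniform distribution is thus at least $a_v^2+\sum_{u\sim v}a_{uv}^2$. The conditional distribution of the neighborhood is pointwise at least $e^{-6(\Delta+1)}$ times the uniform one, so the variance shrinks by at most this factor. Summing over $v\in V_0$ gives $\operatorname{Var}\langle a,T\rangle=\Omega_\Delta(\|a\|^2)$.

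*The Poincaré inequality.* Flipping spin $u$ changes the conditional distribution of a neighbor $v$ by at most $|\theta_{uv}|$ in total variation. By path coupling, the Glauber dynamics has spectral gap at least $\eta/(2d)$ [LP17, Theorems 13.1 and 14.6]. Writing $x^v$ for $x$ with spin $v$ flipped, every function $h$ therefore satisfies
$$\operatorname{Var}h(X)\le\frac2\eta\sum_v\mathbb E\big(h(X^v)-h(X)\big)^2.\tag{9}$$

Given a smooth $f$, let $h(x)=\mathbb E_Wf(T(x)+W)$. Fix $x$, and set
$$b_v=T(x^v)-T(x),\qquad g_v(W)=e^{\langle b_v,W\rangle-\|b_v\|^2/2}-1.$$
The functions $g_v$ are centered, and $h(x^v)-h(x)=\operatorname{Cov}_W(f(T(x)+W),g_v)$.

Their Gram matrix has entries $e^{\langle b_u,b_v\rangle}-1$. These vanish unless $u=v$ or $u\sim v$, and they lie in $[0,e^{4(\Delta+1)}]$. So the Gram matrix has operator norm $O_\Delta(1)$, and Bessel's inequality gives
$$\sum_v\big(h(x^v)-h(x)\big)^2\le O_\Delta(1)\operatorname{Var}_Wf(T(x)+W).$$
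Combining this with (9) and the Gaussian Poincaré inequality,
$$\operatorname{Var}f(T+W)=\mathbb E\operatorname{Var}_Wf+\operatorname{Var}h\le O_{\Delta,\eta}(1)\,\mathbb E\|\nabla f(T+W)\|^2.\qquad∎$$
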